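# PRESCRIBED LONG STEPS CANNOT ACCELERATE THE PICARD TYPE METHOD FOR MINIMIZATION PROBLEMS AND SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ertürk, Gürsoy, Ansari and Karakaya proposed a Picard type gradient projection algorithm for convex functions with $L$-Lipschitz gradient, with stepsizes eventually below $2/L$. For ordinary gradient projection, dropping this restriction improves the worst-case error after $N$ iterations from order $1/N$ to order $N^{-1.27\ldots}$. We show that for the Picard type algorithm the order remains $1/N$. For all weights in $[0,1]$ and all nonnegative stepsizes fixed in advance, there is a consistent system of linear inequalities in at most $3N+2$ unknowns on which every point computed in $N$ iterations has objective error at least $cLR^2/N$. Here $R$ bounds the initial distance to a solution and $c>0$ is absolute. We also determine how far the inner and outer stepsizes must be separated to restore acceleration. Let $L=1$, and suppose that whenever the longer of the two is $t>1$, the shorter is at least $\varphi(t)$, where $\varphi$ is continuous and nondecreasing and $1\le\varphi(t)\le t$. Then prescribed parameters can give the order $o(1/N)$ if and only if $\int_1^\infty dt/(t\varphi(t)^k)=\infty$, where $k=1$ for free weights and $k=2$ for weights bounded away from zero.

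*2020 Mathematics Subject Classification.* 47J25, 90C25, 90C60, 65K10.

*Key words and phrases.* Picard type iterative methods, gradient projection method, split feasibility problems, long steps, lower bounds.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. We are concerned with the problem

$$\min_{x\in C}f(x),\tag{1.1}$$

which is assumed to have a solution within distance $R$ of the initial point $x_0\in C$. Put $T_\lambda=P_C(I-\lambda\nabla f)$. The gradient projection algorithm (GPA) is

$$x_{n+1}=T_{\lambda_n}x_n.\tag{1.2}$$

With $\lambda_n=1/L$, its worst-case objective error after $N$ iterations is of order $LR^2/N$.

Gürsoy and Karakaya [7] introduced the Picard-S iteration as a faster way of approximating fixed points of contractions. Ertürk, Gürsoy, Ansari and Karakaya [5] extended its analysis to nonexpansive mappings and proposed the following replacement for (1.2):

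$$\begin{aligned}x_{n+1}&=T_{\lambda_n}y_n,\\ y_n&=(1-a_n)T_{\lambda_n}x_n+a_nT_{\lambda_n}z_n,\\ z_n&=(1-b_n)x_n+b_nT_{\lambda_n}x_n.\end{aligned}\tag{1.3}$$

Their weak convergence results for (1.1) and for the split feasibility problem [5, Corollary 4.1 and Theorem 5.1] assume that the weights $a_n,b_n$ eventually stay away from $0$ and $1$, and that $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$.

For GPA the restriction $\lambda_n<2/L$ is now known to be costly. Altschuler and Parrilo [1] showed that a schedule with occasional long steps gives the order $N^{-\log_2(1+\sqrt2)}$ when $C=H$. Bok and Altschuler [3] extended this to general $C$. After lower bounds by Ma and Chen [10] and by Jung, Cho and Yun [9], the exponent was proved optimal for prescribed stepsizes by Ye and Liu [14]. Jeong and Hong [8] obtained optimality up to a constant factor. This raises the question of what (1.3) can gain when its parameters are freed.

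We prove that it can gain only a constant factor. For all $a_n,b_n\in[0,1]$ and $\lambda_n\ge0$ fixed in advance, there is a problem in dimension at most $3N+2$ on which

$$f(w)-\min_Cf\ \ge\ 2^{-27}\,\frac{LR^2}{N}\tag{1.4}$$

at every point $w$ computed in the first $N$ iterations. With a smaller constant, a bound of this form also holds for any deterministic output formed from the computed values and gradients. Thus, when both are optimally tuned, (1.3) is polynomially slower in the worst case than GPA. As far as we know, the best lower bounds previously available for (1.3) with unrestricted stepsizes were the order $N^{-2}$, valid for general first-order methods [11], and the order $N^{-\log_2(1+\sqrt2)}$ of [8] for those weights that reduce (1.3) to gradient descent.

The obstruction is the feature that distinguishes the Picard type method: the mapping used to form $y_n$ is applied once more, with the same stepsize. To measure it, we give this outer application its own stepsize. An integral test then decides exactly when acceleration is possible. For weights bounded away from zero and $L=1$, the test shows that pairing each long step $t$ with a step of size at least $(\log t)^\gamma$ prevents acceleration precisely when $\gamma>1/2$.

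Our hard instances adapt the chain of one-sided functions with activation thresholds of Jung, Cho and Yun [9]. The selection of long steps as transition times appears in [9, 10], and the counting of steps above a threshold in [8, 13]. Here the chain must tolerate the delayed gradient in $y_n$, consist of linear inequalities, and keep the error large at all times. Our upper bound uses the recursive concatenation of schedules from [1, 6, 15], with a new estimate for inserting a whole projected Picard type iteration between two schedules.

Section 2 fixes the notation and recalls some facts. Section 3 contains the general lower bound. In Section 4 we deduce (1.4), prove the integral test and illustrate it by an example. In Section 5 we treat split feasibility problems, where we also show that stepsizes with sufficiently large averages can make the iterates unbounded. No attempt is made to optimize numerical constants.

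## 2. Preliminaries

We use the following notation:

- $u_+=\max\{u,0\}$ for $u\in\mathbb R$.
- $N_C(x)$ is the normal cone of $C$ at $x\in C$.
- $e_0,e_1,\ldots$ is the standard basis of a Euclidean space, and $x^{(j)}=\langle x,e_j\rangle$.

All parameters are *prescribed*: they may depend on $N$, $L$ and $R$, but not otherwise on the problem. The substitutions $f\mapsto LR^2f(\cdot/R)$, $C\mapsto RC$, $x_0\mapsto Rx_0$ and $\lambda\mapsto\lambda/L$ recover the general case from $L=R=1$. We use this normalization unless $L$ or $R$ is displayed.

We study the following extension of (1.3):

$$\begin{aligned}x_{n+1}&=T_{\mu_n}y_n,\\ y_n&=(1-a_n)T_{\lambda_n}x_n+a_nT_{\lambda_n}z_n,\\ z_n&=(1-b_n)x_n+b_nT_{\lambda_n}x_n.\end{aligned}\tag{2.1}$$

We write $h_n=\max\{\lambda_n,\mu_n\}$ and list the computed points as

$$w_{3n}=x_n,\qquad w_{3n+1}=z_n,\qquad w_{3n+2}=y_n.$$

**Definition 2.1.** Let $\theta\in[0,1]$, and let $\varphi:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing with $\varphi(t)\le t$. The parameters of (2.1) are *$(\varphi,\theta)$-admissible* if $a_n,b_n\in[\theta,1]$, $\lambda_n,\mu_n\ge0$, and

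$$\min\{\lambda_n,\mu_n\}\ge\varphi(h_n)\quad\text{whenever }h_n>1.$$

Algorithm (1.3), with any weights in $[0,1]$ and any $\lambda_n\ge0$, is admissible for $\varphi(t)=t$ and $\theta=0$.

**Definition 2.2.** A *test problem* consists of $C=\mathbb R^d$, a unit vector $x_0$, and a function $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$, where $A$ is a matrix with $\|A\|\le1$ and $Q$ is a translate of the nonpositive orthant with $0\in Q$.

Such an $f$ is convex, has $1$-Lipschitz gradient, and satisfies $\min f=f(0)=0$.

**Lemma 2.3** (see [2, Chapters 12 and 18]). *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient.*

(i) *For all $x,y\in H$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.$$
*In particular, $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$, and $\|\nabla f\|^2\le2L(f-\min_H f)$ if the minimum exists.*

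(ii) *If $L\le1$, then $f$ is the Moreau envelope $x\mapsto\min_y\{F(y)+\frac12\|x-y\|^2\}$ of a proper lower semicontinuous convex function $F$, and the minimum is attained at $y=x-\nabla f(x)$. Conversely, the envelope of any such $F$ is convex, has $1$-Lipschitz gradient, and has the same infimum and minimizers as $F$.*

The next estimates are of a standard kind (compare [12]). We prove them in the form that we need.

**Lemma 2.4.** *Let $v_0\in C$ and $v_{j+1}=T_1v_j$. There are $s_j\in\nabla f(v_j)+N_C(v_j)$ such that*

$$\|v_j-u\|^2+2j\,(f(v_j)-f(u))+j^2\|s_j\|^2\le\|v_0-u\|^2\quad\text{for all }u\in C,\ j\ge1.\tag{2.2}$$

*Proof.* Put $g_j=\nabla f(v_j)$, $G=v_j-v_{j+1}$ and $s_{j+1}=G+g_{j+1}-g_j$. Then $G-g_j\in N_C(v_{j+1})$. For $u\in C$ we have

$$\begin{aligned}f(u)&\ge f(v_j)+\langle g_j,u-v_j\rangle+\langle G-g_j,u-v_{j+1}\rangle,\\ f(v_j)&\ge f(v_{j+1})+\langle g_{j+1},G\rangle+\tfrac12\|g_{j+1}-g_j\|^2.\end{aligned}$$

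Adding these inequalities and rearranging gives

$$\|v_{j+1}-u\|^2+2(f(v_{j+1})-f(u))+\|s_{j+1}\|^2\le\|v_j-u\|^2.\tag{2.3}$$

For $u=(v_j+v_{j+1})/2$, this yields $\|s_{j+1}\|^2\le f(v_j)-f(v_{j+1})$. For $u=v_j$ and $j\ge1$, it yields $\|G\|^2+\|s_{j+1}\|^2\le2\langle s_j,G\rangle$, and hence $\|s_{j+1}\|^2\le\|s_j\|^2$. Add $2j$ times the first conclusion and $j^2$ times the second to (2.3). This shows that the left side of (2.2) is nonincreasing in $j\ge0$. $\square$

## 3. A lower bound for the Picard type iterative algorithm

For $\varphi$ and $\theta$ as in Definition 2.1, put

$$\psi(t)=\max\{\varphi(t),\theta^2\varphi(t)^2\},\qquad B=2^{15}.$$

**Theorem 3.1.** *Let $N\ge1$, and let the parameters of (2.1) be $(\varphi,\theta)$-admissible. Suppose that $1\le t_0\le M$ and*

$$\varphi(t_0)\ge2^{17},\qquad 2Nt_0\exp\Big(B\int_{t_0}^M\frac{dt}{t\psi(t)}\Big)\le M.\tag{3.1}$$

*Then there is a test problem of dimension at most $3N+2$ for which*

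$$f(w_i)\ge\frac1{192M}\quad\text{for all }0\le i\le3N.$$

We prove this through three lemmas. When $C$ is the whole space, (2.1) reads

$$\begin{aligned}z_n&=x_n-p_n\nabla f(x_n),\\ y_n&=z_n-q_n\nabla f(x_n)-r_n\nabla f(z_n),\\ x_{n+1}&=y_n-\mu_n\nabla f(y_n),\end{aligned}$$

where

$$p_n=b_n\lambda_n,\qquad q_n=(1-a_n)(1-b_n)\lambda_n,\qquad r_n=a_n\lambda_n.$$

Note that $p_n+q_n+r_n=(1+a_nb_n)\lambda_n$. Thus $w_i=w_{i-1}-\sum_{l<i}c_{i,l}\nabla f(w_l)$, with coefficients $c_{i,l}\ge0$ that do not depend on $f$. For $s\le i$, put

$$J(s,i)=\sum_{s\le l<i}c_{i,l},\qquad D(s,i)=\sum_{s<i'\le i}J(s,i').$$

Then $D(s,s)=0$, $D(s,i)$ is nondecreasing in $i$, and

$$D(3n',3n'')\le3\sum_{n'\le n<n''}h_n.\tag{3.2}$$

**Definition 3.2.** A *chain* is a list of *links* $(s_j,\Lambda_j)$, $0\le j\le m$, with integer *positions* $0=s_0<\dots<s_m\le3N$ and real *lifetimes* $\Lambda_j\ge1$, such that

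$$D(s_{j-1},s_j-1)\le\Lambda_{j-1}\quad\text{for }1\le j\le m.$$

The *amplitudes* of the links are

$$\alpha_0=1,\qquad\alpha_j=\frac{J(s_{j-1},s_j)}{8\Lambda_{j-1}}\,\alpha_{j-1}.$$

Link $j$ *covers* the index $i$ if $i\ge s_j$ and $D(s_j,i)\le\Lambda_j$.

The lifetime of the last link can be changed freely without affecting any amplitude. A link may also cover indices beyond the positions of later links.

**Lemma 3.3.** *For every chain there is a test problem of dimension $m+2$ such that $f(w_i)\ge\alpha_j^2/(32\Lambda_j)$ whenever link $j$ covers $i$.*

*Proof.* Let $w_0=e_0\in\mathbb R^{m+2}$. For thresholds $\ell_j\ge0$ to be chosen, put

$$u_j(x)=x^{(j)}-x^{(j+1)}-\ell_j,\qquad g_j=\frac{(u_j)_+}{4\Lambda_j},\qquad f_j=\sum_{j'=0}^j\frac{(u_{j'})_+^2}{8\Lambda_{j'}}.$$

Then $\nabla f_j=\sum_{j'\le j}g_{j'}\,(e_{j'}-e_{j'+1})$. The function $f=f_m$ defines a test problem, with

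$$(Ax)^{(j)}=\frac{x^{(j)}-x^{(j+1)}}{2\sqrt{\Lambda_j}},\qquad Q=\Big\{y:\ y^{(j)}\le\frac{\ell_j}{2\sqrt{\Lambda_j}}\ \text{ for }0\le j\le m\Big\}.$$

We shall choose the thresholds so that

$$u_j(w_l)\le0\ \text{ for }l<s_j,\qquad u_j(w_{s_j})\ge\alpha_j.\tag{3.3}$$

First we show that, along the trajectory of any $f_{j'}$ with $j'\ge j$, property (3.3) implies

$$u_j(w_i)\ge\alpha_j/2\quad\text{whenever link }j\text{ covers }i.\tag{3.4}$$

We may assume $i>s_j$. Let $U\ge\alpha_j$ be the largest of the numbers $u_j(w_l)$ with $s_j\le l<i$. The neighbouring terms of $f_{j'}$ contribute nonpositively to $\langle\nabla f_{j'},e_j-e_{j+1}\rangle$, so this quantity is at most $2g_j$. Moreover, $g_j(w_l)=0$ for $l<s_j$, and $g_j(w_l)\le U/(4\Lambda_j)$ for $s_j\le l<i$. Summing the updates after an index at which $U$ is attained, we get

$$u_j(w_i)\ge U-2D(s_j,i)\frac{U}{4\Lambda_j}\ge\frac U2.$$

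This proves (3.4).

Now take $\ell_0=0$, which gives (3.3) for $j=0$. Suppose that (3.3) holds for links $0,\ldots,j-1$ along the trajectory of $f_{j-1}$. On that trajectory, coordinate $j+1$ vanishes. Coordinate $j$ starts from zero and has the nonnegative increments $\sum_{l<i}c_{i,l}\,g_{j-1}(w_l)$. Set $\ell_j=w_{s_j-1}^{(j)}$. Then $u_j(w_l)\le0$ for $l<s_j$. Link $j-1$ covers $s_{j-1},\ldots,s_j-1$, so (3.4) gives

$$u_j(w_{s_j})\ge J(s_{j-1},s_j)\frac{\alpha_{j-1}}{8\Lambda_{j-1}}=\alpha_j.$$

The gradients of $f_j$ and $f_{j-1}$ agree at $w_0,\ldots,w_{s_j-1}$, so their trajectories agree through index $s_j$. Hence (3.3) holds for links $0,\ldots,j$ along the trajectory of $f_j$. This completes the induction, and (3.4) for $f_m$ proves the lemma. $\square$

The next lemma shows that the effects of the inner and outer stepsizes multiply, whatever the weights are.

**Lemma 3.4.** *Let the parameters be $(\varphi,\theta)$-admissible, and let $n<N$ and $h_n\ge t>1$. Suppose that the last link $(s,\Lambda)$ of a chain has amplitude $\alpha$, and that $s\le3n$ and $D(s,3n)+t\le\Lambda$.*

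(i) *The chain has an extension whose last link has position $3n+3$ and amplitude at least $2^{-10}t\varphi(t)\alpha/\Lambda$. If $\lambda_n\ge t$, then in this extension each of the indices $3n+1$ and $3n+2$ is covered either by $(s,\Lambda)$ or by a link of lifetime $1$ and amplitude at least $2^{-7}t\alpha/\Lambda$.*

(ii) *The chain has an extension whose last link has position $3n+3$ and amplitude at least $2^{-10}t\psi(t)\alpha/\Lambda$.*

*Proof.* (i) Let $\bar\lambda=\min\{\lambda_n,t\}$. If $\lambda_n\ge\mu_n$, then $\bar\lambda=t$ and $\mu_n\ge\varphi(t)$. Otherwise $\mu_n\ge t$ and $\bar\lambda\ge\varphi(t)$. In either case $\bar\lambda\mu_n\ge t\varphi(t)$. We distinguish three cases.

- If $p_n\le\bar\lambda/2$, then $(s,\Lambda)$ covers $3n+1$. Append $(3n+2,1)$. Since $J(s,3n+2)=q_n+r_n\ge\lambda_n-p_n\ge\bar\lambda/2$, its amplitude is at least $\bar\lambda\alpha/(16\Lambda)$.
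- If $p_n>\bar\lambda/2$ and $r_n\le1$, append $(3n+1,1)$. Its amplitude is at least $\bar\lambda\alpha/(16\Lambda)$. It covers $3n+2$ because $D(3n+1,3n+2)=r_n$.
- If $p_n>\bar\lambda/2$ and $r_n>1$, append $(3n+1,1)$ and $(3n+2,1)$. Their amplitudes are $p_n\alpha/(8\Lambda)$ and $p_nr_n\alpha/(64\Lambda)$.

In each case every appended link has amplitude at least $2^{-7}\bar\lambda\alpha/\Lambda$, and the last one has lifetime $1$ and covers $3n+2$. Appending a link at $3n+3$ multiplies the amplitude by $\mu_n/8$. This proves (i).

(ii) The links of the third case can be appended for all values of $p_n$ and $r_n$. The amplitude at $3n+3$ is then

$$2^{-9}p_nr_n\mu_n\frac\alpha\Lambda\ \ge\ 2^{-9}\theta^2\lambda_n^2\mu_n\frac\alpha\Lambda\ \ge\ 2^{-9}\theta^2t\varphi(t)^2\frac\alpha\Lambda.$$

Take the better of this extension and the one in (i). $\square$

Call a link a *carrier* if its position is divisible by $3$, its lifetime is $6M$, and its amplitude is at least $1$. We now show that a carrier can be renewed whenever the subsequent numbers $h_n$ add up to $M$.

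**Lemma 3.5.** *Assume the hypotheses of Theorem 3.1. Let a chain end with a carrier at $3n'$. Suppose that $\sum_{n=n'}^{n''}h_n\ge M$ for some $n''<N$, and take the least such $n''$. Then there are $t\in(t_0,M]$ and an integer $K\ge1$ with*

$$16tK^2\ge M\tag{3.5}$$

*such that the chain has an extension ending with a carrier at a position in $(3n',3n''+3]$, of amplitude at least*

$$2^{-13}\,4^{K-1}\,\frac{t\psi(t)}M.\tag{3.6}$$

*Proof.* For $t\in[t_0,M]$, define

$$V(t)=\sum_{n=n'}^{n''}\min\{h_n,t\},\qquad W(t)=\frac M2\exp\Big(-B\int_t^M\frac{du}{u\psi(u)}\Big)+\frac12\sqrt{Mt}.$$

By (3.1), $V(t_0)\le Nt_0<W(t_0)$. On the other hand, $V(M)\ge M=W(M)$. Let $t$ be the first point at which $V(t)=W(t)$. Let $n_1<\dots<n_K$ be the indices $n\in[n',n'']$ with $h_n\ge t$.

The left derivative of $V$ at $t$ is $K$, so $K\ge W'(t)$. Since $W'(t)\ge\frac14\sqrt{M/t}$, we obtain $K\ge1$ and (3.5). Since $\psi(t)\ge2B$, both terms of $W$ have logarithmic derivative at least $B/(t\psi(t))$. Hence

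$$Kt\psi(t)\ge BV(t).\tag{3.7}$$

Apply Lemma 3.4(ii) successively to the iterations $n_1,\ldots,n_K$. The first application is allowed because $D(3n',3n_1)+t\le4M$ by (3.2). For $i<K$, give the link at $3n_i+3$ the lifetime $3V_i$, where

$$V_i=\sum_{n_i<n\le n_{i+1}}\min\{h_n,t\}=t+\sum_{n_i<n<n_{i+1}}h_n.$$

By (3.2), this allows the next application. The final amplitude is at least

$$\frac{2^{-10}t\psi(t)}{6M}\prod_{i=1}^{K-1}\frac{2^{-10}t\psi(t)}{3V_i}.$$

Since $\sum_iV_i\le V(t)$, the arithmetic-geometric mean inequality gives $\prod_iV_i\le(2V(t)/K)^{K-1}$. Together with (3.7) and $B=2^{15}$, this proves the bound (3.6).

Finally, $4^{K-1}\ge K^2$, so by (3.5) the quantity (3.6) is at least $2^{-17}\psi(t)\ge1$. Giving the last link the lifetime $6M$ makes it a carrier. $\square$

*Proof of Theorem 3.1.* Call an index *secured* if it is covered by a link with $\alpha_j^2/(32\Lambda_j)\ge1/(192M)$. Every index covered by a carrier is secured. By Lemma 3.3, it suffices to construct a chain that secures $0,\ldots,3N$.

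Start with the carrier $(0,6M)$. Suppose that the current chain ends with a carrier at $3n'$ and secures all earlier indices. If $\sum_{n'\le n<N}h_n<M$, this carrier covers all remaining indices, and we are done. Otherwise let $n''$ be as in Lemma 3.5.

If $h_{n''}\le M$, then by (3.2) the carrier covers all indices from $3n'$ to $3n''+3$. Lemma 3.5 supplies a later carrier within this range.

If $h_{n''}>M$, apply Lemma 3.4(i) with $n=n''$ and $t=M$. The amplitude at $3n''+3$ is at least $2^{-10}\varphi(M)/6\ge1$, so we obtain a carrier there. The old carrier covers the indices from $3n'$ to $3n''$. If $\lambda_{n''}\le M$, it also covers the next two, since $D(3n',3n''+2)\le5M$. If $\lambda_{n''}>M$, each of these two is covered by the old carrier or by a link of lifetime $1$ and amplitude at least $1/768$. Such a link secures the index, because $M\ge t_0\ge\varphi(t_0)\ge2^{17}>768^2/6$.

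In both cases the chain now ends with a later carrier and secures all indices before it. The construction therefore terminates. $\square$

## 4. Sharp limits of acceleration for convex minimization problems

We first determine the optimal order of algorithm (1.3).

**Corollary 4.1.** *Let $N\ge1$ and $a_n,b_n\in[0,1]$.*

(i) *For all prescribed $\lambda_n\ge0$, there is a rescaled test problem of dimension at most $3N+2$ on which (1.3) satisfies*
$$f(w_i)-\min f\ge2^{-27}LR^2/N\quad\text{for all }0\le i\le3N.$$

(ii) *If $\lambda_n=1/L$, then (1.3) satisfies $f(x_N)-\min_Cf\le LR^2/(2N)$ on every problem (1.1).*

*Proof.* For (i), apply Theorem 3.1 with $\varphi(t)=t$, $\theta=0$, $t_0=2^{17}$ and $M=2^{19}N$. The exponential in (3.1) is at most $e^{1/4}<2$.

For (ii), let $x^*$ be a solution with $\|x_0-x^*\|\le1$. By (2.3), the mapping $T_1$ increases neither $f$ nor the distance to $x^*$ on $C$. By convexity, the same is true of $x_n\mapsto y_n$. Hence $f(x_{n+1})\le f(x_n)$ and

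$$2(f(x_{n+1})-f(x^*))\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2.$$

Summing over $n<N$ gives the claim. $\square$

Averaging or extrapolating the iterates does not improve this order either.

**Corollary 4.2.** *Prescribe $N\ge1$, $a_n,b_n\in[0,1]$ and $\lambda_n\ge0$ in (1.3). Fix any deterministic rule that forms an output $\hat x$ from the data $(w_i,f(w_i),\nabla f(w_i))$, $0\le i\le3N$. Then there is a problem (1.1) with $C=\mathbb R^{3N+3}$ for which*

$$f(\hat x)-\min f\ge2^{-31}LR^2/N.$$

*Proof.* By scaling, it suffices to treat $L=1$ and $R=\sqrt2$. Put $\epsilon=2^{-29}/N$. Apply Corollary 4.1(i) with Lipschitz constant $1/2$ and radius $1$, adding unused coordinates if necessary. This gives $f_0$ on $\mathbb R^{3N+2}$ and a unit initial vector $x_0$ with $\min f_0=f_0(0)=0$ and $f_0(w_i)\ge2\epsilon$. By Lemma 2.3, $f_0$ is the envelope of a function $F$ with $\min F=F(0)=0$, and

$$F(w_i-\nabla f_0(w_i))=f_0(w_i)-\tfrac12\|\nabla f_0(w_i)\|^2\ge\tfrac12f_0(w_i)\ge\epsilon.\tag{4.1}$$

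Let $f_\pm$ be the envelope of $(x,\xi)\mapsto\max\{F(x),\epsilon(1\pm\xi)\}$, where $\xi\in\mathbb R$. It has minimum $0$ at $(0,\mp1)$, which is at distance $\sqrt2$ from $(x_0,0)$.

We have $f_\pm(x,\xi)\ge f_0(x)$ everywhere, with equality at every $(w_i,0)$ by (4.1). The gradients therefore agree at these points as well. So $f_+$ and $f_-$ produce the same data from $(x_0,0)$, and hence the same output. Since $f_\pm(x,\xi)\ge\epsilon(1\pm\xi)-\epsilon^2/2$, one of the two functions is at least $\epsilon/2$ at that output. $\square$

We now turn to the scheme (2.1). Let $E_N(\varphi,\theta)$ be the infimum, over all $(\varphi,\theta)$-admissible parameters, of the supremum of $f(x_N)-\min_Cf$ over all problems (1.1) with $L=R=1$.

**Theorem 4.3.** *Let $\varphi$ and $\theta$ be as in Definition 2.1. Put $k=1$ and $\Gamma=2^{35}$ if $\theta=0$. Put $k=2$ and $\Gamma=2^{35}\theta^{-2}$ if $\theta>0$. Define*

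$$I_k(u)=\int_1^u\frac{dt}{t\varphi(t)^k}.$$

*Then, for every $N\ge1$,*

$$\frac{\exp(-\Gamma I_k(N))}{768N}\ \le\ E_N(\varphi,\theta)\ \le\ \frac{2\exp(-10^{-5}I_k(N))}{N}.\tag{4.2}$$

*In particular, $E_N(\varphi,\theta)=o(1/N)$ if and only if $I_k(\infty)=\infty$. The upper bound with $k=2$ can be achieved with any constant weights $a,b\in[0,1]$, and that with $k=1$ with any constant weights satisfying $ab=0$.*

For the upper bound, fix constant weights $a,b\in[0,1]$. A *schedule* is a finite list of pairs $(\lambda_n,\mu_n)$, and its *mass* is

$$S=\sum_n\big((1+ab)\lambda_n+\mu_n\big).$$

Call a schedule *good* if, for every problem with $L=1$ and every initial point $x_0\in C$, the final point $x$ of (2.1) admits $s\in\nabla f(x)+N_C(x)$ such that

$$\|x-u\|^2+2S(f(x)-f(u))+S^2\|s\|^2\le\|x_0-u\|^2\quad\text{for all }u\in C.\tag{4.3}$$

This is a constrained version of an invariant used in [6, 15]. The pair $(0,1)$ performs one application of $T_1$, so every repetition of this pair is good by Lemma 2.4.

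**Lemma 4.4.** *Let $k=2$, or let $k=1$ and $ab=0$. Let $\mathcal S$ be a good schedule of mass $S$. If $\lambda,\mu\ge1$ and $10^4\lambda^k\mu\le S$, then the concatenation $(\mathcal S,(\lambda,\mu),\mathcal S)$ is good.*

*Proof.* Translate the space and add a constant to $f$ so that the first copy of $\mathcal S$ ends at $0$ and $f(0)=0$. Write the vector in (4.3) as $s=\nabla f(0)+\nu$, with $\nu\in N_C(0)$. Let $x'$ be the result of the middle iteration. Let $x''$ and $s''$ be the point and vector given by the second copy of $\mathcal S$. Put

$$m=(1+ab)\lambda+\mu,\qquad P=S+m,\qquad v=x''+Ps,\qquad\eta=f(x'')-\langle s,x''\rangle.$$

The number $\eta$ is the sum of the nonnegative numbers $f(x'')-\langle\nabla f(0),x''\rangle$ and $-\langle\nu,x''\rangle$. Set

$$Z=(S\eta+\|v\|^2)^{1/2},\qquad\zeta=Z/S.$$

The quantity $Z$ measures how far the end of the run deviates from a run on an affine function. We first show that it controls the middle iteration.

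*Step 1.* For $K\ge1$ and $0\le\tau\le K$, say that $w\in C$ has *type* $(\tau,K)$ if

$$\Big\|w-\frac\tau Px''\Big\|\le K\zeta,\qquad\tau f(u)\ge-\langle w,u\rangle-K^2\zeta^2\quad\text{for all }u\in C.\tag{4.4}$$

The point $0$ has type $(0,1)$. Increasing $K$ preserves (4.4), and so does taking convex combinations of pairs $(w,\tau)$ with a common $K$.

We claim that if $w$ has type $(\tau,K)$, $h\ge1$ and $\tau+h\le P/2$, then $w'=T_hw$ has type $(\tau+h,6hK)$. Put

$$\beta=\frac\tau P,\quad\beta'=\frac{\tau+h}P,\quad\Delta=w-\beta x'',\quad\Delta'=w'-\beta'x'',\quad g=\nabla f(w)-\nabla f(0).$$

The function $f-\langle\nabla f(0),\cdot\rangle$ is convex and nonnegative, so $\langle g,x''-w\rangle\le\eta$. Also $\|g\|^2\le\langle g,w\rangle$ by Lemma 2.3. Since $\beta\eta\le\tau\zeta^2\le K^2\zeta^2$, we obtain

$$\tfrac12\|g\|^2\le\tfrac12\langle g,w\rangle\le(1-\beta)\langle g,w\rangle=\beta\langle g,x''-w\rangle+\langle g,\Delta\rangle\le K^2\zeta^2+K\zeta\|g\|.$$

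Consequently,

$$\|g\|\le3K\zeta,\qquad\langle g,w\rangle\le8K^2\zeta^2.\tag{4.5}$$

Next let $\nu'=w-h\nabla f(w)-w'\in N_C(w')$, $\xi=\nu'-h\nu$ and $Y=hK\zeta$. Substitution gives

$$\xi=\chi-\Delta',\qquad\text{where }\ \chi=\Delta-hg-\frac hPv\ \text{ and }\ \|\chi\|\le5Y.$$

The normal cone inequalities at $0$ and $w'$ give $\langle\xi,w'\rangle\ge0$ and $\langle\xi,x''-w'\rangle\le h\eta$. Moreover, $\beta'h\eta\le(\tau+h)h\zeta^2\le2Y^2$. Hence

$$0\le\tfrac12\langle\xi,w'\rangle\le\beta'\langle\xi,x''-w'\rangle+\langle\xi,\Delta'\rangle\le2Y^2+5Y\|\Delta'\|-\|\Delta'\|^2.$$

It follows that

$$\|\Delta'\|\le6Y,\qquad\langle\nu',w'\rangle\le\langle\xi,w'\rangle\le17Y^2.\tag{4.6}$$

For $u\in C$, the bound $f(w)\ge\langle\nabla f(0),w\rangle$, together with (4.5) and (4.6), gives

$$\begin{aligned}hf(u)&\ge hf(w)+h\langle\nabla f(w),u-w\rangle+\langle\nu',u-w'\rangle\\&\ge\langle w-w',u\rangle-h\langle g,w\rangle-\langle\nu',w'\rangle\\&\ge\langle w-w',u\rangle-25Y^2.\end{aligned}$$

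Adding the second inequality of (4.4), we get $(\tau+h)f(u)\ge-\langle w',u\rangle-26Y^2$. Since also $\tau+h\le6hK$, the claim follows.

*Step 2.* As $2\lambda+\mu\le S/2$, the claim applies to each projection step of the middle iteration. Its point $z$ has type $(b\lambda,6\lambda)$, and its point $y$ has type $((1+ab)\lambda,36\lambda^2)$. If $ab=0$, then $y=T_\lambda0$ has type $(\lambda,6\lambda)$. In either case $x'$ has type $(m,216\lambda^k\mu)$. Put

$$\omega=\frac{216\lambda^k\mu}S\le\frac1{40},\qquad\delta=\frac mS\le\omega,\qquad d=x'+ms,\qquad\varepsilon=\omega^2Z^2.$$

Since $d=(x'-\frac mPx'')+\frac mPv$, we have

$$\|d\|\le2\omega Z,\qquad mf(u)\ge-\langle x',u\rangle-\varepsilon\quad\text{for all }u\in C.\tag{4.7}$$

Taking $u=x''$ gives $P\langle s,d\rangle\le m\eta+\langle d,v\rangle+\varepsilon\le4\omega Z^2$. Therefore

$$S\langle s,d\rangle\le4\omega Z^2.\tag{4.8}$$

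*Step 3.* For $u\in C$, the goodness of the two copies of $\mathcal S$ and (4.7) give

$$\begin{aligned}\|u\|^2-2Sf(u)+S^2\|s\|^2&\le\|x_0-u\|^2,\\ \|x'-u\|^2&\le\|u\|^2+2mf(u)+\|x'\|^2+2\varepsilon,\\ \|x''-u\|^2+2S(f(x'')-f(u))+S^2\|s''\|^2&\le\|x'-u\|^2.\end{aligned}\tag{4.9}$$

Let $\rho=(1+\delta)(3+\delta)$, so that $\rho S^2=(2S+m)^2-S^2$. The sum of these inequalities yields (4.3) for the concatenation, whose mass is $2S+m$, provided that

$$\Xi:=2Pf(x'')+\rho S^2\|s''\|^2+\|x'\|^2+2\varepsilon-S^2\|s\|^2\le0.$$

To prove this, take $u=\kappa x''$ in the last line of (4.9), where $\kappa=m/P+1/\rho\in(0,1)$, and use $f(\kappa x'')\le\kappa f(x'')$. Substituting

$$x'=-ms+d,\qquad x''=-Ps+v,\qquad f(x'')=-P\|s\|^2+\langle s,v\rangle+\eta,$$

we obtain

$$S^2\|s''\|^2\le S^2\|s\|^2+\frac{2P}\rho\langle s,d-v\rangle+\|d\|^2-2\kappa\langle d,v\rangle-(1-2\kappa)\|v\|^2-2S(1-\kappa)\eta.$$

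Insert this and the same substitutions in $\Xi$. The terms in $\|s\|^2$ and $\langle s,v\rangle$ cancel. Since $\rho\kappa=1+3\delta+\delta^2$, what remains is

$$\Xi\le2S\langle s,d\rangle+2\varepsilon+(\rho+1)\|d\|^2-2\rho\kappa\langle d,v\rangle-(1-2\delta-\delta^2)\|v\|^2-2S\eta.$$

Here $\rho+1\le5$, $2\rho\kappa\le3$ and $1-2\delta-\delta^2\ge0.9$. By (4.7) and (4.8),

$$\Xi\le(14\omega+22\omega^2-0.9)Z^2\le0.\qquad\square$$

*Proof of Theorem 4.3.* We begin with the upper bound. Take constant weights as in the last sentence of the theorem. Such weights can be chosen in $[\theta,1]$.

Let $\mathcal S_0$ consist of $10^4$ pairs $(0,1)$. Given $\mathcal S_j$ of mass $S_j\ge10^4$, choose $\sigma_j\ge1$ with

$$10^4\sigma_j\varphi(\sigma_j)^k=S_j.$$

This is possible because $\varphi$ is continuous and $\varphi(1)=1$. Set

$$\mathcal S_{j+1}=\big(\mathcal S_j,\ (\varphi(\sigma_j),\sigma_j),\ \mathcal S_j\big).$$

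These schedules satisfy the stepsize condition of Definition 2.1, and they are good by Lemma 4.4. The schedule $\mathcal S_j$ has $N_j=(10^4+1)2^j-1$ iterations.

Since $S_{j+1}\le3S_j$, we have $\sigma_j\le3^j$. Hence

$$S_{j+1}\ge2S_j+\sigma_j\ge2S_j\Big(1+\frac1{2\cdot10^4\,\varphi(3^j)^k}\Big).$$

Using $\log(1+x)\ge x/2$ on $[0,1]$ and $\sum_{i<j}\varphi(3^i)^{-k}\ge I_k(3^j)/\log3$, we get

$$S_j\ge10^4\,2^j\exp(10^{-5}I_k(3^j)).$$

For $N\ge10^4$, take the largest $j$ with $N_j\le N$. Run $\mathcal S_j$ and fill the remaining iterations with pairs $(0,1)$, which do not increase $f$. By (4.3), the error is at most $1/(2S_j)$. Since $N\le3\cdot10^4\,2^j$, we have $I_k(N)\le I_k(3^j)+11$, and the upper bound in (4.2) follows. For $N<10^4$, using $N$ pairs $(0,1)$ gives error at most $1/(2N)$, which suffices.

For the lower bound, put

$$\mathcal I(u)=\int_1^u\frac{dt}{t\psi(t)},\qquad M=4N\exp(2^{35}\mathcal I(N)).$$

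Since $2^{35}\mathcal I(N)\le\Gamma I_k(N)$, it is enough to find, for given admissible parameters, a test problem with $f(x_N)\ge1/(192M)$.

Suppose first that $\varphi(N)\ge2^{17}$, and let $t_0\le N$ be the least point with $\varphi(t_0)=2^{17}$. On $[1,t_0]$ we have $\psi\le2^{34}$, so $\log t_0\le2^{34}\mathcal I(t_0)$. On $[N,M]$ we have $\psi\ge4B$. Therefore

$$t_0\exp\Big(B\int_{t_0}^M\frac{dt}{t\psi(t)}\Big)\le\exp(2^{34}\mathcal I(N))\Big(\frac MN\Big)^{1/4}=\frac12\Big(\frac MN\Big)^{3/4}\le\frac M{2N}.$$

Thus Theorem 3.1 applies.

Suppose now that $\varphi(N)<2^{17}$. Then $\mathcal I(N)\ge2^{-34}\log N$, so $M\ge4N^3$, and the classical support argument [11] suffices. On $\mathbb R^{3N+2}$, take $x_0=e_0$ and

$$f(x)=\frac18\sum_{j=0}^{3N}(x^{(j)}-x^{(j+1)})_+^2.$$

By induction, $w_i$ is supported on the coordinates $0,\ldots,i$, and its coordinates add up to $1$. So some coordinate of $x_N$ is at least $1/(3N+1)$, while its last coordinate vanishes. The Cauchy–Schwarz inequality gives

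$$f(x_N)\ge\frac1{8(3N+1)^3}\ge\frac1{512N^3}\ge\frac1{192M}.\qquad\square$$

**Example 4.5.** Let $\varphi(t)=\min\{t,(1+\log t)^\gamma\}$ with $\gamma\ge0$. Table 1 lists the gain $1/(NE_N)$ given by Theorem 4.3 as $N\to\infty$. The implied constants may depend on $\gamma$ and $\theta$.

| Range of $\gamma$ | Gain over the order $1/N$ |
|---|---|
| $\gamma>1/k$ | $\Theta(1)$ |
| $\gamma=1/k$ | $(\log N)^{\Theta(1)}$ |
| $0<\gamma<1/k$ | $\exp\big(\Theta((\log N)^{1-k\gamma})\big)$ |
| $\gamma=0$ | $N^{\Theta(1)}$ |

Table 1. Best possible acceleration of (2.1), with $k=1$ for free weights and $k=2$ for weights bounded away from zero.

For instance, take $a_n=b_n=1/2$. The order $o(1/N)$ is attainable when $\gamma=1/2$. For every $\gamma>1/2$, no prescribed admissible stepsizes attain it.

## 5. Lower bounds and divergence for split feasibility problems

Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) asks for $x\in C$ with $Ax\in Q$. For $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$, we have

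$$T_\lambda=P_C\big(I-\lambda A^*(I-P_Q)A\big).$$

Then (1.2) is Byrne's CQ algorithm [4], and (1.3) is algorithm (5.5) of [5]. The second part of the next theorem shows that the hypothesis $\limsup\lambda_n<2/\|A\|^2$ of [5, Theorem 5.1] cannot be relaxed by more than an absolute factor, even on average.

**Theorem 5.1.** *Let $L>0$, and prescribe sequences $a_n,b_n\in[0,1]$ and $\lambda_n\ge0$ in (1.3).*

(i) *For every $N\ge1$, there is a solvable SFP with $C=\mathbb R^d$, $d\le3N+2$, $Q$ a translated orthant and $\|A\|^2\le L$, together with an initial point within distance $1$ of a solution, such that*
$$\operatorname{dist}(Aw_i,Q)\ge2^{-13}\sqrt{L/N}\quad\text{for all }0\le i\le3N.$$

(ii) *If*
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\lambda_n>\frac{2^{19}}L,$$
*then there is a solvable SFP with $C=H_1=H_2=\ell_2$ and $\|A\|^2=L$, together with an initial point, for which $\{x_n\}$ is unbounded. In particular, $\{x_n\}$ does not converge weakly.*

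*Proof.* Part (i) is Corollary 4.1(i) with $R=1$.

For (ii), normalize $L=1$. There are infinitely many $N$ with $\sum_{n<N}\lambda_n\ge M:=2^{19}N$. For each of them, apply Lemma 3.5 to the chain with the single link $(0,6M)$, taking $\varphi(t)=t$, $\theta=0$ and $t_0=2^{17}$. Since $4^{K-1}\ge K^4/6$ for all integers $K\ge1$, (3.5) and (3.6) show that the last link has amplitude at least

$$\frac{2^{-13}t^2K^4}{6M}\ge2^{-24}M=\frac N{32}.$$

Its position is $3n$ for some $n\le N$. Change its lifetime to $1$. Lemma 3.3 then gives a test problem with $f(x_n)\ge(N/32)^2/32$. Every test problem satisfies $f(x)\le\|x\|^2/2$, so $\|x_n\|\ge N/128$.

For each $i\ge1$, choose such a problem $(A_i,Q_i,x_0^i)$ with $N\ge4^i$. In the Hilbert direct sums, put

$$A=\bigoplus_iA_i,\qquad Q=\{(y_i):\ y_i\in2^{-i}Q_i\text{ for all }i\},\qquad x_0=(2^{-i}x_0^i)_i.$$

Add one further coordinate on which $A$ is the identity and $Q$ imposes no constraint, so that $\|A\|=1$.

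The point $0$ solves this SFP. Since $0\in Q_i$ for every $i$, the projection $P_Q$ acts componentwise, and so does the algorithm. The $i$th component of the trajectory is $2^{-i}$ times the trajectory of the $i$th test problem. Hence $\sup_n\|x_n\|\ge2^i/128$ for every $i$. $\square$

## Conclusions

With prescribed weights in $[0,1]$ and prescribed nonnegative stepsizes, the best dimension-free worst-case order of the Picard type gradient projection algorithm is exactly $1/N$. Consistent systems of linear inequalities already force this order, although ordinary gradient projection can be accelerated polynomially. Acceleration returns when the inner and outer stepsizes are allowed to differ enough, and Theorem 4.3 gives a necessary and sufficient condition for this. Our lower bounds do not address parameters chosen adaptively or at random, or problems of fixed dimension.

## References

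[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization*, Math. Program. **213** (2025), 1105–1118.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] J. Bok and J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, arXiv:2412.05497 (2024).

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002), 441–453.

[5] M. Ertürk, F. Gürsoy, Q. H. Ansari and V. Karakaya, *Picard type iterative method with applications to minimization problems and split feasibility problems*, J. Nonlinear Convex Anal. **21** (2020), 943–951.

[6] B. Grimmer, K. Shu and A. L. Wang, *Composing optimized stepsize schedules for gradient descent*, arXiv:2410.16249 (2024).

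[7] F. Gürsoy and V. Karakaya, *A Picard-S hybrid type iteration method for solving a differential equation with retarded argument*, arXiv:1403.2546 (2014).

[8] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100 (2026).

[9] M. Jung, H. Cho and C. Yun, *Stronger lower bounds for (non-)anytime acceleration of gradient descent*, arXiv:2609.04032 (2026).

[10] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418 (2026).

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[12] M. Teboulle and Y. Vaisbourd, *An elementary approach to tight worst case complexity analysis of gradient based methods*, Math. Program. **201** (2023), 63–96.

[13] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He, *Lower bounds for anytime acceleration of gradient descent*, arXiv:2607.02053 (2026).

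[14] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent*, arXiv:2609.09152 (2026).

[15] Z. Zhang and R. Jiang, *Accelerated gradient descent by concatenation of stepsize schedules*, arXiv:2410.12395 (2024).
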